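# Near-Quadratic Approximation of the Minimum Functional Observer Order for Stable Systems with Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the minimum-order functional observer problem in the presence of noise, with accuracy measured by the $H_\infty$ gain of the estimation error. The system is assumed stable, with a nonsingular measurement spectrum. Suppose that some observer of order $q$ has gain at most $\gamma$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm constructs an observer of order $O(q^{2+\varepsilon})$ and gain $O(\gamma)$. The constants depend only on $\varepsilon$, and not on the conditioning of the system or on the numbers of states, sensors and functionals. For a fixed number of functionals, the gain can be reduced to $(1+\varepsilon)\gamma$. The exponent two cannot be lowered unless NP has randomized quasi-polynomial-time algorithms, even for a single functional.

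## I. Introduction

The purpose of a functional observer is to estimate selected combinations of the state with few dynamic variables. Let the system be

$$\dot x=Ax+Bv,\qquad y=Cx+Dv,\qquad z=Lx, \tag{1}$$

with state $x\in\mathbb R^n$, measurement $y\in\mathbb R^p$ and functional $z\in\mathbb R^r$. The signal $v$ collects disturbances and sensor noise.

Luenberger [1] introduced functional observers for noise-free systems. Roman and Bullock [2] related their minimum order to partial realization, and Darouach [3] characterized the observers of order $r$. Recently, Fernando [4] showed that the least order allowed by the algebraic existence condition is the sum of the functional observability indices. He then determined the minimum order of an augmentation that permits arbitrary pole assignment [5].

These results rest on exact rank decisions, which do not reflect the noise level. With noise, the quantity of interest is the least order $\nu(\gamma)$ of a stable observer whose $L_2$ gain from $v$ to the estimation error is at most $\gamma$. This problem can be expressed by matrix inequalities with a nonconvex rank constraint [6]. The closely related problem of optimal scalar $H_\infty$ approximation was recently shown to be NP-hard [7].

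For unweighted model reduction, approximation guarantees follow from Hankel-norm theory [8] and from Megretski's convex relaxation [9]. Observer design, however, is weighted by the measurement spectrum. The error bounds of weighted Hankel-norm approximation [10] depend on the weight, and weighted singular values do not bound the error of balanced truncation [11]. To our knowledge, no published polynomial-time method bounds both the order and the loss in gain by functions of $\nu(\gamma)$ alone.

This paper gives such a method and identifies the best exponent. For stable systems with a nonsingular measurement spectrum (Assumption 1), the contributions are as follows.

1. If $\nu(\gamma)\le q$, an observer of order $O(q^{2+\varepsilon})$ and gain $2^{O(1/\varepsilon)}\gamma$ can be computed in expected polynomial time. The bounds are independent of $n$, $p$, $r$ and the system matrices (Theorem 2(a)).
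2. Gain $(1+\varepsilon)\gamma$ can be attained deterministically at order $O(rq^{2+\varepsilon})$ (Theorem 2(b)).
3. Unless NP has randomized quasi-polynomial-time algorithms, order $q^{2-\varepsilon}$ cannot be guaranteed in polynomial time. This holds for $r=1$, even if the gain may grow by a factor $2^{q^\delta}$ for some $\delta>0$ (Theorem 3).

As in [4], the linear requirements are separated from the requirement on the poles. The former are handled by the relaxation of [9]. The main work is to select stable poles without knowing those of an optimal observer, and to share them among the functionals. A final example shows why the relaxation alone is insufficient.

## II. Preliminaries and Problem Formulation

Put $G_y=C(sI-A)^{-1}B+D$ and $G_z=L(sI-A)^{-1}B$.

**Assumption 1.** The matrix $A$ is Hurwitz, and $G_y(j\omega)$ has full row rank for all $\omega\in\mathbb R\cup\{\infty\}$.

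The rank condition holds, for example, when every sensor has its own noise input.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\|X\|_\infty=\sup_\omega\|X(j\omega)\|$, also for unstable $X$. A rational matrix is *stable* if it is proper and its poles lie in the open left half-plane. It *has denominator* $e$ if it is proper and its product with the scalar polynomial $e$ is polynomial.

A real rational matrix with $r$ rows and a real denominator of degree $d$ has a realization of order at most $rd$. Minimal orders are subadditive under sums and products, and are preserved by inversion of biproper matrices.

**Definition 1 (Observer and gain).** An observer of order $q$ is a real system $F=C_o(sI-A_o)^{-1}B_o+D_o$ with $A_o\in\mathbb R^{q\times q}$ Hurwitz. Its gain is $\|G_z-FG_y\|_\infty$. The least order of an observer with gain at most $\gamma$ is $\nu(\gamma)$.

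In Sections III–V, fix $q\ge1$ and a rational $\varepsilon\in(0,1/2]$, and put

$$R=\lceil3/\varepsilon\rceil,\qquad K=\lceil(4q)^{1/R}\rceil .$$

Choose a rational $\varepsilon_1>0$ with $(1+\varepsilon_1)^{R+2}\le1+\varepsilon/3$. Implied constants depend only on $\varepsilon$. We denote by $F_*$ an unknown observer of order $q$ and gain at most $\gamma$. It is used only to prove that certain convex problems are feasible.

**Definition 2 (Partial observer).** Let $V$ be a real stable $r'\times r$ matrix with $\|V\|_\infty\le1$. A *$\kappa$-partial observer for $V$* is a pair of real stable matrices $(P,Y)$, with $P$ square, such that

$$\|P\|_\infty\le1+\tfrac\varepsilon3,\qquad \|PVG_z-YG_y\|_\infty\le(1+\tfrac\varepsilon3)\gamma,\qquad \sup_\omega\|I-P(j\omega)\|_F^2\le\kappa .$$

Thus $Yy$ estimates $PVz$, and $\kappa$ measures how many directions remain to be estimated at each frequency. The construction has three stages:

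- I. Select poles that can replace those of $F_*$ on most of the frequency axis.
- II. Use them to construct partial observers.
- III. Combine partial observers with decreasing values of $\kappa$.

Arithmetic is exact until Section V-B.

## III. Pole-Selection Construction

### A. A covering of the stable half-plane

In this subsection write $s=j\zeta$. The frequency axis becomes $\mathbb R$, and stable poles lie in $\mathbb H=\{\operatorname{Im}\zeta>0\}$. Fix real points $x_1<\dots<x_T$ with $T\ge18$.

A *notch* is a function

$$\theta=\frac{\chi}{\chi-j},\qquad \chi(\zeta)=c_1\zeta+c_2-\frac{c_3}{\zeta-c},$$

with real parameters and $c_1,c_3\ge0$ not both zero. It has at most two poles, all in $\mathbb H$. On $\mathbb R$ we have $|\theta|\le1$, and $|1-\theta|=(1+\chi^2)^{-1/2}$ has total variation at most four.

The *cost* of a notch is $\sum_i|1-\theta(x_i)|$. The notch *covers* $\mu$ if $|\chi(\mu)|\le1/3$, which implies $|\theta(\mu)|\le1/2$. A *point* $\zeta_0\in\mathbb H$ covers $\mu$ if $|\mu-\zeta_0|\le\frac12\operatorname{Im}\zeta_0$.

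**Lemma 1 (Covering).** The half-plane $\mathbb H$ is covered by $O(T\log^2T)$ points and notches of cost $O(\log T)$. For rational $x_i$, they can be found in polynomial time.

*Proof.* For $\mu\in\mathbb H$ put $t_i=|\mu-x_i|$, and let $t=t_{i_0}=\min_it_i$. Call $\mu$ *isolated* if no distance $|x_i-x_{i_0}|$ lies in $[t/T^2,tT^2]$.

*Step 1: Isolated points.* Call a set of consecutive $x_i$ a cluster if its diameter $a$ is at most half its distance $b\in(0,\infty]$ from the other $x_i$. Two clusters are disjoint or nested, so there are at most $2T$. For each cluster, with leftmost point $c$, take the notch defined by

$$\chi(\zeta)=\frac{T(\zeta-c)}b-\frac{Ta}{\zeta-c}.$$

At every $x_i\ne c$ we have $|\chi|\ge T/2$, so the cost is at most three.

If $\mu$ is isolated, the points within $t/T^2$ of $x_{i_0}$ form a cluster with $a\le2t/T^2$, $b\ge tT^2/2$ and $t\le|\mu-c|\le2t$. Hence $|\chi(\mu)|\le6/T\le1/3$.

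*Step 2: A density.* For $i\ne l$ put $g_{il}=|x_i-x_l|$, and define

$$w_{il}(\zeta)=\min\Big\{\frac{T^3}{g_{il}},\ \frac1{|\zeta-x_i|},\ \frac{T^3g_{il}}{|\zeta-x_i|^2}\Big\},\qquad W=\sum_{i\ne l}\frac{w_{il}}{|i-l|}.$$

Each $w_{il}$ has integral $O(\log T)$ over $\mathbb R$, so $\int_{\mathbb R}W=O(T\log^2T)$. If all distances $|\zeta-x_i|$ grow by a factor at most $\lambda\ge1$, then $W$ decreases by a factor at most $\lambda^2$.

Let $\mu$ be nonisolated. Move from $x_{i_0}$ toward a point whose distance from it lies in $[t/T^2,tT^2]$, and take the first consecutive gap of length at least $t/T^3$. This gap has length at most $tT^2$, and its near endpoint is within $2t$ of $\mu$. Its term in $W$ gives

$$W(\mu)\ge1/(4t). \tag{2}$$

We claim also that some $c\in\{x_1,\dots,x_T\}$ satisfies

$$\sum_i\frac1{t_i}\min\Big\{1,\frac{|x_i-c|}{|\mu-c|}\Big\}\le8W(\mu). \tag{3}$$

Put $f=\sum_l1/t_l$, and average the left side over $c=x_l$ with weights $1/(ft_l)$. For $i\ne l$, let $t_-\le t_+$ be the numbers $t_i,t_l$, and put $g=g_{il}\le2t_+$. Then $\min\{1,g/t_l\}\le2g/t_+$ and $f\ge1/t_-$. Also $f\ge|i-l|/t_+$, since all points between $x_i$ and $x_l$ are within $t_+$ of $\mu$. The pair $(i,l)$ therefore contributes at most

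$$\frac{2g}{ft_-t_+^2}\le\min\Big\{\frac8g,\ \frac4{|i-l|t_-},\ \frac{2g}{|i-l|t_-^2}\Big\}\le\frac{4\max\{w_{il}(\mu),w_{li}(\mu)\}}{|i-l|}.$$

Summation proves (3).

*Step 3: Dyadic squares.* For a dyadic interval $I=[\omega,\omega+\delta)$, put $\zeta_I=\omega+j\delta$. Retain $I$ if $\delta W(\zeta_I)\ge1/1600$. On a retained interval, $W\ge W(\zeta_I)/4\ge1/(6400\delta)$. The number of retained intervals is therefore

$$\int_{\mathbb R}\sum_{\text{retained }I\ni x}\frac{dx}{|I|}\le12800\int_{\mathbb R}W=O(T\log^2T).$$

For each retained $I$, take the points $\omega+\delta(1+3j)/4$ and $\omega+\delta(3+3j)/4$. They cover the upper half of the square above $I$.

Consider also the notches defined by

$$\chi(\zeta)=\frac{(\zeta-\omega)\big(\zeta-c+u(\omega-c)\big)}{30\,\delta\,(\zeta-c)}, \tag{4}$$

where $c\in\{x_1,\dots,x_T\}$, $|\omega-c|\ge4\delta$ and $u\in\{1+l/T:0\le l<T\}$. Each covers the whole square, because there $|\zeta-\omega|\le2\delta$ and $|\zeta-c|\ge|\omega-c|/2$. Keep one of least cost, provided its cost meets the $O(\log T)$ bound derived next.

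*Step 4: Nonisolated points.* Let $\delta$ be the least power of two that is at least $\max\{\operatorname{Im}\mu,1/(64W(\mu))\}$. Let $I\ni\operatorname{Re}\mu$ have length $\delta$. By (2), $\delta\le2t$, so $|\zeta_I-x_i|\le5t_i$ for all $i$. Hence $I$ is retained.

If $\operatorname{Im}\mu>\delta/2$, one of the two points covers $\mu$. Otherwise,

$$\delta\le\frac1{32W(\mu)}\le\frac t8,\qquad \tfrac34t_i\le|\omega-x_i|\le\tfrac54t_i .$$

Use in (4) the point $c$ from (3), and put $\xi_i=(x_i-c)/(\omega-c)$.

If $\xi_i\notin[-4,-1/2]$, then $|\xi_i|/|\xi_i+u|\le2\min\{1,|\xi_i|\}$. The cost at $x_i$ is then $O(\delta)$ times the $i$th summand of (3).

If $\xi_i\in[-4,-1/2]$, that summand is comparable to $1/|\omega-c|$, and the cost at $x_i$ is at most

$$\min\Big\{1,\frac{30\delta}{|\omega-c|\,|\xi_i+u|}\Big\}.$$

The average of this bound over $u$ is at most $2/T+O(\delta\log T/|\omega-c|)$.

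Consequently, some $u$ gives total cost at most $2+O(\delta W(\mu)\log T)=O(\log T)$.

Finally, a retained interval satisfies $\delta w_{il}(\zeta_I)\ge1/(1600T^2)$ for some pair $(i,l)$. Its length is therefore within a factor $T^{O(1)}$ of $g_{il}$, and its distance from $x_i$ is at most $T^{O(1)}\delta$. Only polynomially many intervals need examination, and it suffices to estimate $W$ from above within a factor of two. ∎

### B. Cancellation of unknown poles

The covering supplies nearly contractive functions with a prescribed zero. They play the part that the extremal polynomials of [12] play for the uniform measure on a circle.

**Lemma 2 (Replacement of poles).** Let $\sigma$ be an even nonatomic probability measure on $\mathbb R$, and let $0<\kappa_1\le q$ with $1/\kappa_1=O(q)$. From approximate quantiles of $\sigma$, one can construct a real Hurwitz polynomial $e$ of degree $O(q\log^5(2q)/\kappa_1)$ with the following property.

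If $V$ is as in Definition 2 and has real Hurwitz denominator $e_V$, then some real pair $(P',Y')$ with denominator $e_Ve^q$ satisfies

$$\|P'\|_\infty\le1+\varepsilon_1,\qquad \|P'VG_z-Y'G_y\|_\infty\le(1+\varepsilon_1)\gamma,\qquad \int\|I-P'(j\omega)\|_F^2\,d\sigma\le\kappa_1 . \tag{5}$$

It does so even with $\varepsilon_1$ and $\kappa_1$ halved.

*Proof.* Choose $x_1,\dots,x_T$ so that each complementary interval has measure at most $2/T$. Every $\phi\ge0$ of bounded variation then satisfies

$$\int\phi\,d\sigma\le\frac2T\Big(2\sum_i\phi(x_i)+\operatorname{Var}\phi\Big).$$

Apply Lemma 1 and fix an integer $k\ge1$. According as $\mu$ is covered by a notch or by a point, put

$$f_\mu=\theta^k-\theta(\mu)^k\qquad\text{or}\qquad f_\mu=1-\Big(\frac{\mu-\zeta_0}{\zeta-\zeta_0}\Big)^k .$$

In both cases,

$$\|f_\mu\|_\infty\le1+2^{-k},\qquad \int|1-f_\mu|\,d\sigma\le2^{-k}+O\Big(\frac{k\log T}T\Big). \tag{6}$$

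Return to the variable $s$. Let $e$ be the product of the denominators of these expressions and their conjugates, over all members of the covering. Then $\deg e=O(kT\log^2T)$, and the polynomial $ef_\mu$ vanishes at $\mu$.

Put the state matrix $A_o$ of $F_*$ in complex upper triangular form, with diagonal $\mu_1,\dots,\mu_q$. Let $z_1,\dots,z_q$ be the columns of $VC_o(sI-A_o)^{-1}$. We choose unit vectors $u_i$ and set

$$P_0=I,\qquad P_i=\big(I-(1-f_{\mu_i})u_iu_i^*\big)P_{i-1},$$

so that $P_iz_1,\dots,P_iz_i$ have denominator $e_Ve^i$.

To see that this is possible, note that $(s-\mu_i)z_i$ is a constant linear combination of $z_1,\dots,z_{i-1}$ and a column of $VC_o$. By induction,

$$e_Ve^{i-1}P_{i-1}z_i=\frac{w(s)}{s-\mu_i}$$

for a polynomial vector $w$. Choose $u_i$ with $w(\mu_i)\in\mathbb Cu_i$. The polynomial matrix $e(I-u_iu_i^*)+ef_{\mu_i}u_iu_i^*$, evaluated at $\mu_i$, annihilates $w(\mu_i)$. This completes the induction.

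Thus $P'=P_q$ and $Y'=P_qVF_*$ have denominator $e_Ve^q$. Their error is $P'V(G_z-F_*G_y)$, and $\|P'\|_\infty\le(1+2^{-k})^q$. Take $k$ to be a large multiple of $\log(2q)$, so that this bound is at most $1+\varepsilon_1/2$.

By telescoping, the nuclear norm of $I-P'$ is at most $2\sum_i|1-f_{\mu_i}|$. Its spectral norm is at most three. Hence

$$\|I-P'\|_F^2\le6\sum_i|1-f_{\mu_i}|.$$

By (6), the last inequality in (5) holds with $\kappa_1/2$ when $T$ is a large multiple of $q\log^2(2q)/\kappa_1$.

The constraints are convex and invariant under conjugation of coefficients. Taking real parts of the numerator coefficients gives a real solution. ∎

## IV. Construction of Stable Partial Observers

### A. Relaxation of the pole condition

Following [9], find a real even polynomial $a$ and a real polynomial matrix $b$, both of degree at most $2q$, such that on the imaginary axis

$$a(j\omega)\ge(1+\omega^2)^q,\qquad \|aG_z-bG_y\|\le(1+\varepsilon_1)\gamma\,a . \tag{7}$$

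This problem is convex. If $F_*=b_*/a_*$ with $a_*=\det(sI-A_o)$, then a positive multiple of $a_*(-s)\,(a_*(s),b_*(s))$ is feasible.

Any solution gives a proper matrix $F_0=b/a$ with $\|G_z-F_0G_y\|_\infty\le(1+\varepsilon_1)\gamma$. However, $q$ roots of $a$ lie in the open right half-plane.

### B. Removal of unstable poles

The next lemma is a finite-dimensional form of Takagi interpolation; see [13]. Its proof is included to obtain the pole count and a rational formula.

**Lemma 3 (Interpolation with few unstable poles).** Let the real polynomial $\beta$ have roots $\lambda_1,\dots,\lambda_m$, all in the open right half-plane. Let $o$ be a real stable scalar with $\|o\|_\infty\le1$ and $\prod_i|o(\lambda_i)|^2=\exp(-\Theta)$, and let $\rho>1$.

One can construct a real scalar $g$, with a denominator $\Delta$ of degree $m$, such that:

- $\|g\|_\infty\le\rho$;
- $\Delta$ has no imaginary roots, and at most $\Theta/\ln\rho$ roots in the right half-plane;
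- $\Delta(1-go)/\beta$ has no poles in the closed right half-plane.

*Proof.* Take a minimal realization of $1/\beta$, with state matrix $\Lambda$ and output row $c$. Put $U=c\,o(\Lambda)$, and solve

$$\Lambda^TX_0+X_0\Lambda=c^Tc,\qquad \Lambda^TX_1+X_1\Lambda=U^TU .$$

Then $X_0\succ0$ and $X_1=o(\Lambda)^TX_0\,o(\Lambda)$. Also,

$$o(s)\,c(sI-\Lambda)^{-1}=U(sI-\Lambda)^{-1}+Q(s) \tag{8}$$

with $Q$ stable and strictly proper. The two terms on the right are orthogonal in $L_2$, so $X_1\preceq X_0$. Thus the eigenvalues of $X_0^{-1}X_1$ lie in $(0,1]$ and have product $\exp(-\Theta)$.

Choose a rational $\xi\in[\rho,\rho^2]$ for which $Z=\xi X_1-X_0$ is nonsingular. Then $Z$ has at most $\Theta/\ln\rho$ negative eigenvalues. Set

$$J=\xi Z^{-1}U^T,\qquad \Lambda_1=\Lambda-JU,\qquad g=c(sI-\Lambda_1)^{-1}J,\qquad \Delta=\det(sI-\Lambda_1).$$

We obtain

$$\Lambda_1^TZ+Z\Lambda_1=-\xi U^TU-c^Tc .$$

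The outputs $U$ and $c$ jointly observe $\Lambda_1$. By the inertia theorem [14], $\Lambda_1$ has no imaginary eigenvalues, and it has as many right-half-plane eigenvalues as $Z$ has negative ones.

For $x=(j\omega I-\Lambda_1)^{-1}J$, the same identity gives

$$|g(j\omega)|^2=2\xi\operatorname{Re}(Ux)-\xi|Ux|^2\le\xi .$$

Finally, (8) gives $(1-go)\,c(sI-\Lambda)^{-1}=c(sI-\Lambda_1)^{-1}-gQ$, which proves the last assertion. ∎

To limit the growth of the error, we use Bishop's averaging of peak functions [15].

**Lemma 4 (Peak polynomial).** There are a rational $\rho\in(1,2]$ and a polynomial $\Psi$ with rational coefficients, depending only on $\varepsilon_1$, such that $\Psi(1)=1$ and

$$|\Psi(w)|+|1-\Psi(w)|\le1+\varepsilon_1,\qquad |\Psi(w)|\le2|w|\qquad(|w|\le\rho).$$

*Proof.* Fix an integer $k>4/\varepsilon_1$, and put $\psi_i=w((1+w)/2)^{n_i}$. Starting with $\delta_1=1$, choose $n_i$ and then $\delta_{i+1}\in(0,\delta_i)$ so that, on the closed unit disc,

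$$|\psi_i|\le1/k\ \text{ if }|1-w|\ge\delta_i,\qquad |1-\psi_i|\le1/k\ \text{ if }|1-w|<\delta_{i+1}.$$

At each point, $|\psi_i|+|1-\psi_i|\le1+2/k$ for all but at most one $i$, and it is at most three for that $i$. Hence $\Psi=k^{-1}\sum_{i\le k}\psi_i$ satisfies $|\Psi|+|1-\Psi|\le1+4/k$ and $|\Psi(w)/w|\le1$ on the disc. Continuity gives $\rho$. ∎

### C. Partial observers

**Theorem 1 (Degree of a partial observer).** Suppose that $\nu(\gamma)\le q$ and $(\varepsilon/3)^2\le\kappa\le q$. Let $V$ be as in Definition 2, with a real Hurwitz denominator of degree $d_V$. By solving (7) and at most $R$ convex problems of the form (5), one obtains a $\kappa$-partial observer for $V$ with a Hurwitz denominator of degree

$$O\big(d_V+Kq^2\log^5(2q)/\kappa\big).$$

*Proof.* Put

$$\kappa'=\frac\kappa{4^{R+3}},\qquad \kappa_1=\frac{\kappa'(\rho-1)}{4K\deg\Psi}.$$

Start with $(P,Y)=(I,VF_0)$. At each round the pair has a denominator $\alpha\beta$, where $\alpha$ is Hurwitz and the roots $\lambda_1,\dots,\lambda_m$ of $\beta$ lie in the open right half-plane. Initially $m=q$.

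If $m>0$, find any solution $(P',Y')$ of (5) for the measure

$$d\sigma=\frac1{\pi m}\sum_{i=1}^m\frac{\operatorname{Re}\lambda_i}{|j\omega-\lambda_i|^2}\,d\omega .$$

Let $o$ be the stable minimum-phase scalar with

$$|o|^{-2}=1+\|I-P'\|_F^2/\kappa'$$

on the imaginary axis. It has a denominator $e_o$ of the same degree as $e_Ve^q$. Poisson's formula gives

$$\Theta=m\int\ln|o|^{-2}\,d\sigma\le m\kappa_1/\kappa'.$$

Apply Lemma 3, put $\varphi=\Psi(go)$, and update

$$(P,Y)\leftarrow\varphi\,(P',Y')+(1-\varphi)(P,Y). \tag{9}$$

Since $1-w$ divides $1-\Psi(w)$, the polynomial $\beta$ divides $(\Delta e_o)^{\deg\Psi}(1-\varphi)$. The new pair therefore has denominator $\alpha\,e_Ve^q(\Delta e_o)^{\deg\Psi}$. Its number of right-half-plane roots is at most

$$\frac{\Theta\deg\Psi}{\ln\rho}\le\frac m{2K}.$$

As $K^R>q$, none remains after $R$ rounds. Lemma 2 gives the degree bound.

By Lemma 4, each round multiplies the bounds on $\|P\|_\infty$ and $\|PVG_z-YG_y\|_\infty$ by at most $1+\varepsilon_1$. Moreover, $|1-\varphi|\le2$ and

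$$|\varphi|\,\|I-P'\|_F\le4|o|\,\|I-P'\|_F\le4\sqrt{\kappa'} .$$

After $R$ rounds, $\|I-P\|_F\le2^{R+2}\sqrt{\kappa'}=\sqrt\kappa/2$. All inequalities of Definition 2 hold with slack. ∎

## V. Observer Order Independent of the Number of Functionals

A small value of $\kappa$ makes $P$ invertible, but realizing every pole in all $r$ rows multiplies the order by $r$. We avoid this by reducing the number of rows as the denominator grows.

### A. Compression of the remaining functionals

We use the following result on approximate matrix multiplication [16]. Let $Z$ be a fixed real matrix, let $k\ge1$, and let $\eta,\delta\in(0,1/2)$. Let $\Xi$ have $h$ rows and independent uniform entries $\pm h^{-1/2}$, where $h$ is at least a sufficiently large absolute multiple of $(k+\log(1/\delta))/\eta^2$. Then, with probability at least $1-\delta$,

$$\|Z^T(\Xi^T\Xi-I)Z\|\le\eta\big(\|Z\|^2+\|Z\|_F^2/k\big). \tag{10}$$

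**Lemma 5 (Compression).** Let $(P,Y)$ be a $\kappa$-partial observer for $V$, with $r'$ rows and a denominator of degree $d$. Put $S=I-P$. One can find a constant matrix $\Xi$ with $O(\kappa+\log(2+r'd))$ rows such that $V'=\frac13\Xi SV$ has $\|V'\|_\infty\le1$ and the following property.

Every observer for $V'G_z$ of order $q'$ and gain $\gamma'$ yields an observer for $VG_z$ of order at most $q'+5r'd$ and gain at most $8\gamma+18\gamma'$.

*Proof.* On the imaginary axis, put

$$Z(\omega)=\begin{pmatrix}\operatorname{Re}S&\operatorname{Im}S&\operatorname{Re}S^T&\operatorname{Im}S^T\end{pmatrix}.$$

Then $\|Z\|\le5$ and $\|Z\|_F^2\le2\kappa$. Each entry is a bounded rational function of degree at most $2d$, so it has variation $O(d)$. The curve $Z$ therefore has a net of mesh $1/(100r')$ and size $O(1+r'^3d)$.

Apply (10) with $k=\lceil\kappa\rceil$ to make its left side at most $1/8$ throughout the net. Since $\|\Xi^T\Xi-I\|\le r'$, it is then at most $1/4$ for every $\omega$. Thus, with probability at least $1/2$,

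$$\|S(\Xi^T\Xi-I)S\|_\infty\le\tfrac12,\qquad \|\Xi S\|_\infty\le3,\qquad \|S\Xi^T\|_\infty\le3 . \tag{11}$$

Sample until (11) holds. Taking $h$ to be a square makes $\Xi$ rational.

The stable matrix

$$\Omega=I+S(\Xi^T\Xi-I)S=(I+S)P+S\Xi^T\Xi S$$

has a stable inverse of norm at most two. Given an observer $F'$ for $V'G_z$, define

$$F=\Omega^{-1}\big((I+S)Y+3S\Xi^TF'\big).$$

Then

$$\Omega(VG_z-FG_y)=(I+S)(PVG_z-YG_y)+3S\Xi^T(V'G_z-F'G_y),$$

which gives the gain bound. The orders of $\Omega^{-1}$, $(I+S)Y$ and $S\Xi^T$ are at most $2r'd$, $2r'd$ and $r'd$, respectively. ∎

### B. Finite precision

Let the system and $\gamma$ be rational. The complete algorithm has $O(R^2)$ steps, so polynomial growth of the bit length in each step is harmless. Below, $\Pi$ denotes a polynomial in $q$ and the current bit length.

Roots of a rational polynomial can be approximated in polynomial time [17], and their nonzero real parts have magnitude between $2^{-\Pi}$ and $2^\Pi$. The ellipsoid method [18] finds a rational point of a convex set in polynomial time, provided that the set has a polynomial-time separation oracle and contains a ball of radius $2^{-\Pi}$ within distance $2^\Pi$ of the origin.

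*Separation.* An inequality $\|X(j\omega)\|\le x(\omega)$ fails exactly where $x$, or a coefficient of $\det(\lambda I+x^2I-XX^*)$ as a polynomial in $\lambda$, is negative. These are sign tests for univariate rational functions. A violating rational frequency gives a violated linear matrix inequality, and hence a separating hyperplane. The same test checks (11). The integral in (5) is a convex quadratic function whose coefficients are obtained from Lyapunov equations.

*Interior balls.* Assumption 1 gives

$$\|F_*\|_\infty\le\frac{\gamma+\|G_z\|_\infty}{\inf_\omega\sigma_{\min}(G_y(j\omega))}\le2^\Pi .$$

The solution in Lemma 2 therefore has numerator coefficients bounded by $2^\Pi$, and its slack supplies the required ball.

For (7), first replace $F_*$ by $F_*\circ\phi$, where $\phi(s)=(s+\eta)/(1+\eta s)$. This map sends the right half-plane into itself. The new gain is at most

$$\gamma+\|G_z-G_z\circ\phi\|_\infty+\|F_*\|_\infty\|G_y-G_y\circ\phi\|_\infty\le(1+\varepsilon_1/2)\gamma$$

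for a suitable $\eta=2^{-\Pi}$. The new poles satisfy $\operatorname{Re}\mu\le-\eta$ and $|\mu|\le1/\eta$. The associated solution of (7), suitably scaled, has the required size and slack.

*Factorizations.* Approximate the Hurwitz and antistable factors of each denominator by rational polynomials with the same root counts. This multiplies $(P,Y)$ by a scalar within $2^{-\Pi}$ of one on the axis. Approximate $o$ in the same way, and scale it down slightly. The slack in Theorem 1 absorbs these changes. The quantiles of $\sigma$ are found by bisection.

### C. The order bound

**Theorem 2 (Near-quadratic order).** Fix a rational $\varepsilon\in(0,1/2]$. The input is a rational system satisfying Assumption 1, a rational $\gamma>0$ and an integer $q\ge1$. Each algorithm below either reports correctly that $\nu(\gamma)>q$ or returns an observer with the stated bounds.

(a) A randomized algorithm attains

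$$\text{order }O(q^{2+\varepsilon}),\qquad \text{gain at most }3\cdot26^{\lceil3/\varepsilon\rceil}\gamma .$$

(b) A deterministic algorithm attains order $O(rq^{2+\varepsilon})$ and gain at most $(1+\varepsilon)\gamma$.

The running time is polynomial in $q$ and the input length, in expectation for (a). The implied constants depend only on $\varepsilon$.

*Proof.* For (b), apply Theorem 1 with $V=I$ and $\kappa=(\varepsilon/3)^2$. Then $P^{-1}$ is stable. The observer $P^{-1}Y$ has order $O(rKq^2\log^5(2q))$ and gain at most

$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\gamma\le(1+\varepsilon)\gamma .$$

For (a), first find a *constant* $2q$-partial observer for $V_0=I$. This convex problem is feasible with slack: take $P$ to be the orthogonal projection onto $(\operatorname{im}C_o)^\perp$ and $Y=PD_o$, using the matrices of $F_*$. Lemma 5, with $d=0$, gives a constant $V_1$ with $O(q)$ rows and adds no states.

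Put $\tau_0=2q$ and $\tau_i=\max\{q/K^i,1/4\}$ for $1\le i\le R$. Successively apply Theorem 1 to obtain a $\tau_i$-partial observer $(P_i,Y_i)$ for $V_i$. For $i<R$, apply Lemma 5 to obtain $V_{i+1}$.

Let $r_i$ be the number of rows and $d_i$ the denominator degree at level $i$. The denominator of $V_i$ has degree at most $\sum_{l<i}d_l$. Since $\tau_i\le\tau_{i-1}\le2K\tau_i$, induction gives

$$d_i=O\big(Kq^2\log^5(2q)/\tau_i\big),\qquad r_i=O\big(K\tau_i\log(2q)\big).$$

At the last level $\tau_R=1/4$. Hence $P_R^{-1}Y_R$ is an observer for $V_RG_z$, with order at most $2r_Rd_R$ and gain at most $3\gamma$. Working back through the $R$ compressions gives gain at most $3\cdot26^R\gamma$ and order at most

$$5\sum_{i=1}^Rr_id_i=O\big(K^2q^2\log^6(2q)\big)=O(q^{2+\varepsilon}).$$

In both algorithms, $F_*$ was used only to guarantee that the convex problems can be solved within the bounds of Section V-B. If one of them fails, then $\nu(\gamma)>q$. Otherwise the stated conclusions hold. ∎

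## VI. Optimality of the Exponent

### A. From colored linear systems to observers

A *colored system* is an integer linear system $xM=b$ in a row $x$ of $n_1$ unknowns, with a set of colors $\mathcal C_i\subseteq\{1,\dots,N\}$ attached to each $x_i$. Put $t_0=\max_i|\mathcal C_i|$.

The system is *$t$-solvable* if it has a zero–one solution whose nonzero entries carry at most $t$ colors in total. It is *$(t',\eta)$-unsolvable* if no real $x$ and set $\mathcal A$ of at most $t'$ colors satisfy

$$\max_l|(xM-b)_l|\le\eta,\qquad |x_i|\le\eta\ \text{ whenever }\mathcal C_i\not\subseteq\mathcal A . \tag{12}$$

Given positive integers $t$ and $\ell$, put $k=48N\ell$ and $\omega_g=1+g/N$. Let $\mathcal N$ be the diagonal matrix with entries

$$\mathcal N_{ii}=\prod_{g\in\mathcal C_i}\Big(\frac{s^2+\omega_g^2}{(s+1)^2}\Big)^k .$$

With $c(s)=2\cdot3^\ell/(s+1)$ and $\varepsilon_0^{-1}=2n_1(4kt)^{kt}+3\|b\|_1$, define

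$$G_y=\begin{pmatrix}c\,\mathcal NM&\mathcal N&\varepsilon_0I&0\\ c\,\frac{s-1}{s+1}I&0&0&\varepsilon_0I\end{pmatrix},\qquad G_z=\begin{pmatrix}c\,b&0&0&0\end{pmatrix}. \tag{13}$$

These matrices have a rational realization (1) with $r=1$ that satisfies Assumption 1. It is computable in time polynomial in $N$, $t$, $\ell$ and the size of the colored system.

For $F=(F_1\ F_2)$ and $f=F_1\mathcal N$, the error is

$$G_z-FG_y=\Big(c\,\big(b-fM-\tfrac{s-1}{s+1}F_2\big),\ -f,\ -\varepsilon_0F\Big). \tag{14}$$

**Lemma 6 (Order required by the colors).**

(a) If the colored system is $t$-solvable, then $\nu(3n_1)\le96N\ell t$.

(b) If it is $(t',\eta)$-unsolvable, then $\nu(\eta e^\ell)>6N\ell(t'-16t_0)$.

*Proof.* (a) Let $x$ be a zero–one solution using a set $\mathcal A$ of at most $t$ colors. Put

$$\phi(s)=\prod_{g\in\mathcal A}\Big(\frac{s^2+\omega_g^2}{s^2+s/(kt)+\omega_g^2}\Big)^k .$$

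Then $\|\phi\|_\infty\le1$ and $\phi(1)\ge e^{-1/2}$. Take

$$F_1=\frac\phi{\phi(1)}\,x\,\mathcal N^{-1},\qquad F_2=\frac{s+1}{s-1}\Big(1-\frac\phi{\phi(1)}\Big)b .$$

The row $F$ has the same Hurwitz denominator as $\phi$, so its order is at most $2kt$.

The first block of (14) vanishes, and $\|f\|_\infty\le2n_1$. On the axis, $|s+1|^2\le4kt\,|s^2+s/(kt)+\omega_g^2|$, so $\varepsilon_0\|F\|_\infty\le1$. The gain is at most $3n_1$.

(b) Suppose that $F$ has gain at most $H=\eta e^\ell$ and order $q'\le k(t'-16t_0)/8$. Evaluating (14) at $s=1$ shows that $x=f(1)$ satisfies the first inequality of (12).

The row $f$ has a Hurwitz denominator of degree $q'+2kt_0$. Put $s_g=j\omega_g+1/N$ and $s_g'=j\omega_g+2/N$. Summing over the roots $\mu$ of that denominator, define

$$\Lambda_g=\sum_\mu\ln\frac{|s_g'-\mu|}{|s_g-\mu|}.$$

As a function of $\omega_g\in\mathbb R$, each summand is nonnegative and unimodal. Its maximum is at most $\ln2$ and its integral is $\pi/N$. Its sum over $g$ is therefore at most $\ln2+\pi<4$. Consequently, the set $\mathcal A=\{g:\Lambda_g>k/2\}$ has at most $8q'/k+16t_0\le t'$ elements.

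Let $g\in\mathcal C_i\setminus\mathcal A$, and suppose that $f_i\not\equiv0$. Reflect the right-half-plane zeros of $f_i$ across the axis to obtain $\tilde f_i$. Then $|f_i(1)|\le|\tilde f_i(1)|$, and $U=\ln(H/|\tilde f_i|)$ is nonnegative and harmonic in the right half-plane.

Every root of the numerator of $\tilde f_i$ is at least as far from $s_g'$ as from $s_g$. The root $j\omega_g$ has multiplicity at least $k$. Hence

$$U(s_g)\ge U(s_g)-U(s_g')\ge k\ln2-\Lambda_g\ge k/6 .$$

Harnack's inequality gives

$$U(1)\ge\frac{\operatorname{Re}s_g}{|s_g+1|^2}\,U(s_g)\ge\frac k{48N}=\ell .$$

Thus $|x_i|\le\eta$. This establishes (12), a contradiction. ∎

### B. A gap for colored systems

We use the expanders of Guruswami, Umans and Vadhan [19, Theorem 3.3]. Let $h$ and $Q$ be powers of two, and let $E$ be irreducible of degree $m$ over $\mathbb F_Q$. Give each polynomial $f$ of degree less than $m$ the $Q$ neighbors

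$$\big(\xi,\ f(\xi),\ (f^h\bmod E)(\xi),\ \dots,\ (f^{h^{a-1}}\bmod E)(\xi)\big),\qquad \xi\in\mathbb F_Q .$$

Their theorem states that every set $S$ of at most $h^a$ polynomials has at least $(Q-(m-1)(h-1)a)|S|$ neighbors. For fixed $\xi$, the last $a$ coordinates are additive in $f$. We identify $\mathbb F_2^m$ with the polynomials having zero–one coefficients.

**Lemma 7 (Gap).** Fix an integer $a\ge4$. A sufficiently large 3SAT formula can be transformed into a colored system with the following properties. Here $m$ is comparable to the size of the formula, and $h$ is the least power of two with $h\ge(48am)^{a+1}$.

- The running time is $2^{O(\log^2m)}$, and $h^{a+1}\le N\le h^{a+2}$ and $t_0\le h^3$.
- A satisfiable formula gives an $h^5$-solvable system.
- An unsatisfiable formula gives an $(h^a,\eta)$-unsolvable system, with $\eta=2^{-O(\log^2m)}$.

*Proof.* *Step 1: Construction.* Use one binary coordinate for each occurrence of a variable. For each variable, form the set consisting of zero and the indicator of its occurrences. For each clause, form the set of at most seven satisfying value patterns on its own occurrences.

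After padding, we have sets $S_1,\dots,S_m\subseteq\mathbb F_2^m$ with $m=2^d$. The formula is satisfiable exactly when $0\in S_1+\dots+S_m$. Place these sets at the leaves of a complete binary tree, and let $S_v$ be the sumset below node $v$.

Choose a power of two $Q\in[24amh,48amh)$. Call the right vertices of the expander with parameter $2a+1$ *labels*, and let $n_2=Q^{2a+2}$ be their number. Let $\Phi$ be its zero–one adjacency matrix, with columns $\Phi_\tau$ for $\tau\in\mathbb F_2^m$.

Encode the labels injectively in $\mathbb F_2^m$. The *colors* of a label are its neighbors in the expander with parameter $a$, so $N=Q^{a+1}$. Both graphs expand by a factor of at least $7Q/8$.

For a matrix $Z$ indexed by pairs of labels, define the vector $\Sigma Z$ by

$$(\Sigma Z)_{(\xi,y)}=\sum_{y'+y''=y}Z_{(\xi,y'),(\xi,y'')}.$$

Additivity gives

$$\Sigma(\Phi_\tau\Phi_{\tau'}^T)=\Phi_{\tau+\tau'}. \tag{15}$$

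Define a *certificate* for a vector $u\in\mathbb R^{n_2}$ at node $v$ recursively.

- At a leaf, it is a vector $w$ supported on $S_v$ with $u=\Phi w$.
- At an internal node, it is a matrix $Z$ with $u=\Sigma Z$, together with a certificate at the left child for each column of $Z$ and a certificate at the right child for each row.

The colored system asks for a certificate for $\Phi_0$ at the root. Each entry $Z_{\alpha\beta}$ carries the colors of both labels, and leaf coefficients carry none. The system has size $n_2^{O(d)}$, and $t_0\le2Q\le h^3$.

*Step 2: Satisfiable formulas.* Choose leaf vectors with sum zero, and let $\tau_v$ be their partial sums. By (15), there is a certificate in which every $Z$ is either zero or $\Phi_{\tau_{v'}}\Phi_{\tau_{v''}}^T$, where $v'$ and $v''$ are the children of its node. This certificate uses at most $2mQ^2\le h^5$ colors.

*Step 3: A support estimate.* Let $\mathcal B$ be a set of at most $h^a$ labels. We claim that some $\mathcal L\subseteq\mathbb F_2^m$ with $|\mathcal L|\le|\mathcal B|$ satisfies

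$$\sum_{\alpha\notin\mathcal B}|(\Phi w)_\alpha|\ge\frac Q2\sum_{\tau\notin\mathcal L}|w_\tau| \tag{16}$$

for every $w$ with at most $h^{2a}+1$ nonzero entries. This is a variant of the expander estimate in [20].

Write $\Gamma$ for neighborhoods. Take $\mathcal L$ of maximum size subject to

$$|\mathcal L|\le h^{2a+1},\qquad |\Gamma(\mathcal L)\setminus\mathcal B|\le\tfrac34Q|\mathcal L| .$$

Expansion gives $|\mathcal L|\le8|\mathcal B|/Q$. By maximality, every set $S$ disjoint from $\mathcal L$ with $|S|\le h^{2a}+1$ has at least $\frac34Q|S|$ neighbors outside $\mathcal B\cup\Gamma(\mathcal L)$.

For each label $\alpha$ outside that union,

$$|(\Phi w)_\alpha|\ge2\max_{\tau\sim\alpha}|w_\tau|-\sum_{\tau\sim\alpha}|w_\tau| .$$

Apply the preceding expansion bound to the level sets of $|w|$. The maxima then sum to at least $\frac34Q\sum_{\tau\notin\mathcal L}|w_\tau|$. The subtracted terms sum to at most $Q\sum_{\tau\notin\mathcal L}|w_\tau|$. This proves (16).

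*Step 4: Unsatisfiable formulas.* Suppose that (12) holds with $|\mathcal A|\le h^a$ and $\eta=n_2^{-2d-2}$. Let $\mathcal B$ consist of the labels all of whose colors lie in $\mathcal A$. Expansion gives $|\mathcal B|<h^a$. Every entry with a label outside $\mathcal B$ has modulus at most $\eta$. Take $\mathcal L$ from Step 3.

We prove by induction that a vector $u$ certified at a node $v$ of height $i$ is within Euclidean distance

$$\delta_i=n_2^{2i+1/2}\eta$$

of some $\Phi w$, where $w$ is supported on at most $h^{2a}$ elements of $S_v$. At leaves this follows from (12).

Assume it at height $i<d$. Since $u$ is a row or column of a matrix at the parent, its entries outside $\mathcal B$ have modulus at most $\eta$. The left side of (16) is therefore at most $2\sqrt{n_2}\,\delta_i$. Deleting the entries of $w$ outside $\mathcal L$ shows that $u$ is within $5\sqrt{n_2}\,\delta_i$ of

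$$\mathcal V_v=\operatorname{span}\{\Phi_\tau:\tau\in S_v\cap\mathcal L\}.$$

Now take a matrix $Z$ at height $i+1$. Orthogonally project its columns and rows onto the spaces $\mathcal V$ of the respective children. This changes $Z$ by at most $10n_2\delta_i$ in Frobenius norm. By (15), $\Sigma$ maps the projected matrix to a vector $\Phi w$ of the required form. Since $\|\Sigma\|\le\sqrt{n_2}$, the error is at most

$$\sqrt{n_2}\,\eta+10n_2^{3/2}\delta_i\le\delta_{i+1}.$$

At the root we obtain $\|\Phi_0-\Phi w\|_1\le\sqrt{n_2}\,\delta_d<1$, where $w_0=0$ because the formula is unsatisfiable. But (16), with $\mathcal B=\mathcal L=\varnothing$, bounds this norm below by $Q/2$. This is a contradiction. ∎

### C. The lower bound

**Theorem 3 (Hardness below exponent two).** For every $\varepsilon\in(0,1)$, there are $\delta>0$ and a deterministic reduction with the following properties. In time $2^{O(\log^2m)}$, it maps a 3SAT formula of size $m$ to a rational system with $r=1$ satisfying Assumption 1, and integers $q\ge m$ and $\gamma\ge1$, such that

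$$\text{satisfiable}\ \Longrightarrow\ \nu(\gamma)\le q,\qquad\quad \text{unsatisfiable}\ \Longrightarrow\ \nu\big(2^{q^\delta}\gamma\big)>q^{2-\varepsilon}.$$

Consequently, unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm attains order $O(q^{2-\varepsilon})$ and gain $O(\gamma)$ whenever $\nu(\gamma)\le q$.

*Proof.* Pad the formula if necessary, and apply Lemma 7 with $a=\lceil16/\varepsilon\rceil$. Apply Lemma 6 with $t=h^5$ and $\ell=h$. Put

$$\gamma=3n_1,\qquad q=96Nh^6\le h^{a+9},\qquad \delta=\frac1{a+9}.$$

The satisfiable case follows from Lemma 6(a). In the unsatisfiable case, Lemma 6(b) gives

$$\nu(\eta e^h)>6Nh(h^a-16h^3)\ge h^{2a+2}\ge q^{2-\varepsilon}.$$

Since $\ln(\gamma/\eta)=O(\log^2m)$, we have $\eta e^h\ge2^h\gamma\ge2^{q^\delta}\gamma$ for large $m$.

The order and gain of a proposed observer can be checked in polynomial time. Applying the reduction with $\varepsilon/2$ absorbs constant factors and proves the last statement. ∎

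## VII. Example

Consider the colored system $x_1=\dots=x_{18}=1$, in which each unknown has its own color. It is $18$-solvable and $(17,1/3)$-unsolvable, with $N=n_1=18$ and $t_0=1$. Form (13) with $t=18$ and $\ell\ge6$.

By (14), the first-order row

$$F=\Big(0,\ \frac{s+1}{s-1}\,b\Big)$$

has frequency-response error $\varepsilon_0\sqrt{18}<1$. Hence (7) is feasible with $q=1$ and $\gamma=54$. This row is unstable, however, and Lemma 6 gives

$$108\,\ell<\nu(54)\le31104\,\ell .$$

The order required by the linear conditions remains bounded, while the minimum observer order grows linearly in $\ell$. Thus no stabilization procedure that loses only a constant factor in gain can be bounded in terms of the degree of the relaxation alone. The proof of Theorem 2 obtains its bound by using the stable observer $F_*$ again, in Lemma 2.

## VIII. Conclusion

For stable systems with a nonsingular measurement spectrum, the existence of an observer of order $q$ permits the efficient construction of one of order $O(q^{2+\varepsilon})$, with a constant loss in gain. The bounds do not depend on the dimensions or the conditioning of the system. The exponent two is optimal unless NP has randomized quasi-polynomial-time algorithms.

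The constants have not been optimized and are large. Two questions are left open: whether the gain factor $1+\varepsilon$ is attainable at order $O(q^{2+\varepsilon})$ for arbitrarily many functionals, and whether the polynomial-time guarantee extends to unstable systems.
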